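# The Kullback–Leibler Rate Controls the Error of Posterior False Discovery Rates Under Arbitrary Dependence and Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we ask when the false discovery rate reported by a Bayesian multiple testing procedure is the rate it actually incurs. We work in two-group models with $m$ hypotheses, where both the prior and the true law of the hypotheses may be any distributions on $\{0,1\}^m$. For correlated Gaussian statistics, we prove that the actual and the reported numbers of false discoveries differ in expectation by at most $Cm\sqrt{\kappa(h+1/m)}$. Here $h$ is the Kullback–Leibler divergence per hypothesis between the true and postulated laws of the data, and $\kappa$ is the largest eigenvalue of the noise correlation matrix. No stationarity, mixing, separation or sieve condition is needed, and the order $\sqrt h$ is sharp. The proof rests on an exact identity expressing the error as the mean of a statistic that is linear in the posterior.

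It follows that, under every prior, the configurations at which the reported rate is materially wrong have exponentially small prior probability. Moreover, every prior has a vanishing contamination that is valid at all $2^m$ configurations. We also treat sparse signals, false non-discoveries and unknown non-Gaussian alternatives, and we exhibit a likelihood for which the conclusion fails.

## 1. Introduction

A Bayesian multiple testing procedure returns a list of discoveries together with its posterior false discovery rate (FDR). Dependence among the hypotheses is easily built into the prior, and can greatly increase power. But the dependence structure is also the part of the model most likely to be wrong. It is therefore important to know how far the reported error rate can be from the actual one.

Chandra and Bhattacharya (2020) proposed that, under general dependence and misspecification, the error rates should be governed by the Kullback–Leibler (KL) divergence rate from the true model. Building on Shalizi (2009), they studied the procedure of Müller et al. (2004) and its non-marginal extension (Chandra and Bhattacharya, 2019) with a growing number of hypotheses. Their analysis requires a positive KL gap between the best decision configuration and all the others, so that the posterior eventually settles every hypothesis. It leaves open the situation for which the FDR was designed, where many hypotheses remain in doubt.

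In that situation, existing guarantees rely on a specified form of dependence. Sun and Cai (2009) and Abraham et al. (2022) treat hidden Markov models, and Xie et al. (2011) treat short-range Gaussian dependence. Bogdan et al. (2011) and Castillo and Roquain (2020) treat sparse independent statistics, and Ghosh and Chakrabarti (2026) treat one-factor dependence. Zhao and Sun (2023) protect against a wrong working model by replacing the posterior error assessment with a conformal one. In information theory, Verdú (2010) identified the KL divergence with the excess risk of a mismatched posterior mean, integrated over weaker signals. This does not control the posterior at the signal strength actually observed. Frey et al. (2026) bound the regret of a mismatched Bayes rule by a total divergence, which is uninformative for error rates once that divergence grows with $m$.

Here we show that the divergence per hypothesis suffices, with no assumption on the prior or on the true law of the hypotheses. To our knowledge this is the first such guarantee. It plays the role for posterior error rates that the theorem of Schwartz (1965) plays for posterior consistency, and it remains informative when the divergence rate is positive. The total divergence may be of order $m$, so the true and postulated laws may be nearly singular. Theorem 12 shows that no argument valid for all likelihoods can give the result.

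Several tools are borrowed. The Gaussian conditioning statistic is that of Fithian and Lei (2022). Unbiased loss estimates based on leaving out one observation go back at least to Weissman et al. (2005), and deconvolution by an imaginary shift is the classical Stieltjes inversion (Widder, 1941). The change of measure in Lemma 1 is related to the analysis of good source codes by Weissman and Ordentlich (2005) and Song et al. (2025). Fixed-point constructions of priors are due to Levin (1976) and Müller and Norets (2016). The new ingredient is an unbiased estimate of the Bayesian's error that is *linear* in the posterior.

## 2. A brief overview of the model and the Bayesian procedure

Let $r_i=1$ if the $i$-th alternative is true and $r_i=0$ otherwise. Except in Section 8, we observe

$$X_i=\tau_ir_i+Z_i,\quad i=1,\dots,m,\qquad Z\sim N_m(0,\Sigma).\tag{2.1}$$

The $\tau_i>0$ and the nonsingular correlation matrix $\Sigma$ are known, and $Z$ is independent of $r$. Let $\kappa$ and $\kappa_0$ be the largest and smallest eigenvalues of $\Sigma$. If $X$ is a standardized mean of $n$ replicates, then $\tau_i$ is $\sqrt n$ times an effect size. We impose no relation between $m$ and $n$.

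The statistician uses a prior $Q$ on $\{0,1\}^m$, while $r$ actually has law $P$. Both are arbitrary, and $P$ may be a point mass. We write $E_r$ for expectation given the configuration $r$, and $E=\int E_r\,dP(r)$. Put

$$v_i=Q(r_i=1\mid X),\qquad d_i=\mathbf 1\{v_i>\beta\}.$$

This rule minimizes the posterior expectation of the additive loss of Müller et al. (2004),

$$L_\beta(d,r)=\beta\sum_i d_i(1-r_i)+(1-\beta)\sum_i(1-d_i)r_i .$$

Each $v_i$ may depend on all the data.

### 2.1 Error measures

Let $R_\beta=\sum_i d_i$. The actual and reported numbers of false discoveries and false non-discoveries are

$$V_\beta=\sum_i d_i(1-r_i),\quad \hat V_\beta=\sum_i d_i(1-v_i),\quad U_\beta=\sum_i(1-d_i)r_i,\quad \hat U_\beta=\sum_i(1-d_i)v_i .$$

The false discovery proportion is $FDP=V_\beta/(R_\beta\vee1)$, and the posterior FDR is $FDR_X=\hat V_\beta/(R_\beta\vee1)$. The marginal FDR is $EV_\beta/ER_\beta$. Its reported counterpart $E\hat V_\beta/ER_\beta$ never exceeds $1-\beta$. Versions of the false non-discovery rate (FNR) are defined likewise.

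For a range $\mathcal B$ of thresholds, the frequentist errors of the report at the configuration $r$ are

$$\Delta_{FD}(r)=\sup_{\beta\in\mathcal B}|E_r(V_\beta-\hat V_\beta)|,\qquad \Delta_{FN}(r)=\sup_{\beta\in\mathcal B}|E_r(U_\beta-\hat U_\beta)|.$$

Section 3 collects preliminaries, and Section 4 gives the exact identity. Sections 5 and 6 analyze versions of FDR and FNR. Section 7 obtains $\alpha$-control at every configuration, and Section 8 treats general densities. Section 9 gives an illustration and Section 10 concludes. Proofs are in the supplement.

## 3. Preliminaries on the Kullback–Leibler rate

Let $p$ and $q$ be the marginal densities of $X$ under $P$ and $Q$. Define

$$D=KL(p\,\|\,q),\qquad h=D/m,\qquad \bar D=D+1 .$$

By data processing, $D\le KL(P\,\|\,Q)$.

### 3.1 Assumptions and two known inequalities

We assume the following throughout.

**(A1)** $\mathcal B=\{\beta:|\operatorname{logit}\beta|\le t_0\}$ for a fixed $t_0>0$.

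**(A2)** In model (2.1), $\tau_i\ge\tau_0>0$ for all $i$.

Unless otherwise indicated, $C$ denotes a constant depending only on $t_0$ and $\tau_0$.

We use the Donsker–Varadhan inequality, $\int F\,dH\le KL(H\,\|\,G)+\log\int e^F\,dG$. We also use Theorem 1 of Chen et al. (2015). It states that if $Y_1,\dots,Y_m$ are centered, jointly Gaussian vectors whose covariance satisfies $(\Lambda_{ij})\preceq\nu\operatorname{diag}(\Lambda_{11},\dots,\Lambda_{mm})$, then for nonnegative measurable $F_i$,

$$\mathbb E\prod_iF_i(Y_i)\le\prod_i\{\mathbb E F_i(Y_i)^\nu\}^{1/\nu}.\tag{3.1}$$

### 3.2 Two lemmas

The first lemma applies to any working model with parameter $\vartheta$ and prior $Q$. Let $H$ be the law of $(X,\vartheta)$ when $X$ has the true density $p$ and $\vartheta$ is then drawn from the working posterior.

**Lemma 1.** *Let $\Psi=\sum_i\psi_i(\vartheta,X)$, where $|\psi_i|\le M$ and $E_\vartheta\psi_i(\vartheta,X)=0$. Suppose that for some $\nu\ge1$, all $\vartheta$ and all real $\lambda$,*

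$$E_\vartheta e^{\lambda\Psi}\le\prod_i(E_\vartheta e^{\nu\lambda\psi_i})^{1/\nu}.$$

*Put $b(\vartheta)=\sum_iE_\vartheta\psi_i^2$ and $\bar b=E_Hb(\vartheta)$. Then*

$$E\,|E_Q(\Psi\mid X)|\le E_H|\Psi|\le2\sqrt{\nu\bar b\bar D}+\nu M\bar D .$$

If $\psi_i$ depends on $X$ only through $X_i$, we may take $\nu=\kappa$ in model (2.1), by (3.1). For conditionally independent observations we may take $\nu=1$.

The second lemma relates $h$ to the KL rate used by Shalizi (2009).

**Lemma 2.** *Let $Q_m=\int Q_{m,\lambda}\,\Pi(d\lambda)$ for a fixed hyperprior $\Pi$. Put $h(\lambda)=\limsup_m m^{-1}KL(p_m\,\|\,q_{m,\lambda})$ and $h^*=\operatorname{ess\,inf}_\Pi h(\lambda)$. Then $\limsup_m D/m\le h^*$.*

We need neither Shalizi's sieve assumptions nor his convergence theorems, whose proofs have been questioned by Mildner (2026).

## 4. An exact formula for the error of the posterior report

For $\tau>0$ and $x,z,t\in\mathbb R$, write $y=\tau x-\tau^2/2$ and define

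$$\gamma_\tau(z,x)=\frac{1}{2\pi\cosh(z/2)}\exp\Big(\frac{\pi^2-z^2-2zy}{2\tau^2}\Big)\cos\frac{\pi(y+z)}{\tau^2},\qquad g_{\tau,t}(x)=\int_t^\infty\gamma_\tau(z,x)\,dz .$$

With $t=\operatorname{logit}\beta$, let

$$T_\beta=\sum_{i=1}^m v_i\,g_{\tau_i,t}(X_i).$$

**Theorem 3.** *For every prior $Q$, every configuration $r$ and every $\beta\in(0,1)$,*

$$E_rV_\beta=E_r(\hat V_\beta+T_\beta).$$

*Moreover, $g_{\tau,t}$ has mean zero under $N(\tau,1)$.*

Thus $\hat V_\beta+T_\beta$ is an unbiased assessment of the number of false discoveries, however wrong the prior is. It can be computed from $X$ and the $v_i$ alone.

The actual error $V_\beta-\hat V_\beta$ is a discontinuous function of the posterior. By contrast, $T_\beta$ is the posterior mean of $\sum_i r_ig_{\tau_i,t}(X_i)$. Given $r$, that sum consists of centered functions of the individual noise variables. It therefore concentrates under every prior, which is why no condition on the dependence among hypotheses will be needed.

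## 5. High-dimensional analyses of versions of FDR

### 5.1 Expected numbers of false discoveries

The following is our main result.

**Theorem 4.** *For all $m$, $\Sigma$, $P$ and $Q$,*

$$\int\Delta_{FD}\,dP\le E\sup_{\beta\in\mathcal B}|T_\beta|\le C\sqrt{\kappa m\bar D}=Cm\sqrt{\kappa(h+1/m)} .\tag{5.1}$$

*Suppose also that $\tau_i^2\ge c\log m$ for all $i$ and some $c>0$, and let $\bar s=E\sum_iv_i$. Then the last bound may be replaced by*

$$C_c\big(\sqrt{\kappa\bar s\bar D}+\kappa\bar D\big),\tag{5.2}$$

*where $C_c$ depends only on $c$, $t_0$ and $\tau_0$.*

Bound (5.2) is intended for sparse problems. It replaces the number of hypotheses by the posterior expected number of signals.

**Corollary 5.**

*(a) For $\beta\in\mathcal B$ with $ER_\beta>0$, the actual and reported marginal FDR differ by at most $C\sqrt{\kappa m\bar D}/ER_\beta$.*

*(b) For every prior $Q$ and every $\delta>0$,*

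$$Q\{r:\Delta_{FD}(r)\ge m\delta\}\le\exp\{1-m\delta^2/(C^2\kappa)\}.$$

*(c) In the setting of Lemma 2, if $\kappa\le\bar\kappa$ for all $m$, then*

$$\limsup_m\ m^{-1}\!\int\Delta_{FD}\,dP\le C\sqrt{\bar\kappa h^*}.$$

Bayes' theorem says only that the signed error averages to zero under the prior. Part (b) says that it is small at all but an exponentially improbable set of individual configurations.

**Remark 6.** The order $\sqrt h$ cannot be improved. Take $\Sigma=I$ and $\tau_i=\tau$. Let the $r_i$ be independent, with success probability $1/2$ under $Q$ and $1/2-\delta$ under $P$. Then $h\le4\delta^2$. The mean of $v_id_i$ given $r_i=0$ and the mean of $(1-v_i)d_i$ given $r_i=1$ have a common value $a>0$, which depends only on $\tau$ and $\beta$. Hence $E(V_\beta-\hat V_\beta)=2am\delta\ge am\sqrt h$.

### 5.2 Realized numbers of false discoveries

To treat the realized FDP and data-dependent thresholds, define

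$$c_{ij}=\operatorname{Cov}_Q(r_i,r_j\mid X),\qquad\Gamma(r)=m^{-2}\sum_{i,j}E_r\,c_{ij}^2 .$$

The $c_{ij}$ belong to the working posterior, so the statistician can inspect them.

**Theorem 7.** *Let $m\to\infty$ with $\kappa=o(m)$ and with the $\tau_i$ uniformly bounded. If $\int\Gamma\,dP\to0$, then*

$$m^{-1}E\sup_{\beta\in\mathcal B}|V_\beta-\hat V_\beta-T_\beta|\to0 .$$

*If in addition $\kappa h\to0$, the same holds with $T_\beta$ omitted.*

*The condition on $\Gamma$ holds for every $P$ if $\Sigma^{-1}$ has nonpositive off-diagonal entries and $Q(r\vee r')Q(r\wedge r')\ge Q(r)Q(r')$ for all $r,r'$.*

The last assertion covers ferromagnetic Ising priors on arbitrary graphs. Its proof follows an idea of Chatterjee (2015).

## 6. High-dimensional analyses of versions of FNR

The reported number of missed signals is equally reliable, and the procedure is also powerful. Call a rule $d'$ *$k$-local* if each $d_i'$ depends only on $X_{N_i}$, where $i\in N_i$ and each index belongs to at most $k$ of the sets $N_i$. Such a rule, including its sets $N_i$, may be designed with full knowledge of $P$.

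**Theorem 8.** *For all $m$, $\Sigma$, $P$ and $Q$,*

$$\int\Delta_{FN}\,dP\le C\sqrt{\kappa m\bar D}.$$

*For every $\beta\in\mathcal B$ and every $k$-local rule $d'$,*

$$EL_\beta(d,r)\le EL_\beta(d',r)+C\sqrt{k(\kappa/\kappa_0)\,m\bar D}.$$

Since $L_\beta=\beta V_\beta+(1-\beta)U_\beta$, this bounds the expected number of extra signals found by any $k$-local rule that makes no more false discoveries on average.

## 7. $\alpha$-control at every configuration

When $h$ is large, the posterior report can be wrong. The next theorem shows that a small amount of additional prior mass removes this possibility.

**Theorem 9.** *For every prior $Q$ and every $\epsilon\in(0,1)$, there is a prior $Q'$ such that the procedure based on $\tilde Q=(1-\epsilon)Q+\epsilon Q'$ has the following properties.*

*(a) At every $r\in\{0,1\}^m$,*

$$\Delta_{FD}(r)+\Delta_{FN}(r)\le C\sqrt{\kappa m\log(e/\epsilon)} .$$

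*(b) Let $m\to\infty$ with the $\tau_i$ uniformly bounded and $\sqrt{\kappa/m}=o(\epsilon)$. Then for every data-dependent threshold $\hat\beta\in\mathcal B$ and every $\delta>0$,*

$$\max_r\ \Pr\nolimits_r\big(R_{\hat\beta}\ge\delta m,\ |FDP-FDR_X|>\delta\big)\to0 .$$

*(c) If $P=Q$, the expected total variation distance between the posteriors under $Q$ and $\tilde Q$ is at most $\epsilon/(1-\epsilon)$. For general $P$ it is at most $\bar D/\log(1/\epsilon)$, where $D=KL(p\,\|\,q)$.*

In particular, suppose $\hat\beta$ is chosen so that $FDR_X\le\alpha$. By (b), the realized FDP is then at most $\alpha+o_p(1)$ whenever a positive fraction of the hypotheses is rejected. This holds uniformly over all configurations, and hence under every $P$. By (c), the contamination leaves the posterior essentially unchanged when the original prior is right.

## 8. General and unknown densities

In this section the $X_i$ are real and conditionally independent, with positive densities $f_0$ under the null and $f_1$ under the alternative. Write $\ell=f_1/f_0$.

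**Theorem 10.** *Suppose the law of $\ell(X_1)$ under $f_0$ has no atoms. Then there is a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $f_0$, $f_1$ and $t_0$, such that for all $m$, $P$ and $Q$,*

$$m^{-1}\int(\Delta_{FD}+\Delta_{FN})\,dP\le\omega(h+1/m).$$

Now let the alternative density be $f_\eta$, with $\eta$ unknown, and let $Q$ be any joint prior on $(r,\eta)$. The true value is $\eta^*$, and we write $f_*=f_{\eta^*}$. We assume:

**(B1)** The parameter $\eta$ ranges over a compact metric space. For each $x$, $f_\eta(x)$ is positive and continuous in $\eta$. The law of $f_*/f_0$ under $f_0$ has no atoms.

**(B2)** If $(1-a)f_0+af_\eta=(1-a^*)f_0+a^*f_*$ almost everywhere, with $a,a^*\in[0,1]$, then $a=a^*$, and $\eta=\eta^*$ unless $a=0$.

For example, let $f_0$ be the standard normal density $\phi$, and let $f_\eta(x)=\int\phi(x-\theta)\,\eta(d\theta)$. Both conditions hold when $\eta$ ranges over all probability measures on a compact set not containing zero.

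**Theorem 11.** *Under (B1) and (B2), if $m\to\infty$ and $h\to0$, then*

$$m^{-1}\int(\Delta_{FD}+\Delta_{FN})\,dP\to0 .$$

Some condition on the likelihood is unavoidable.

**Theorem 12.** *Suppose instead that, independently over $i$, $X_i=r_i$ with probability $1/2$ and $X_i$ is missing otherwise. Let $P$ be uniform on $\{0,1\}^m$. There are priors with $h\le m^{-1/10}$ such that, for every fixed $\beta\in(0,1)$, we have $FDR_X\to0$ and $FDP\to1/4$ in probability.*

## 9. Illustration with autoregressive noise and a misspecified Markov prior

Take $\tau_i=\tau$ and $\Sigma_{ij}=\rho^{|i-j|}$ with $|\rho|<1$. Both $\kappa$ and $1/\kappa_0$ are at most $\bar\kappa=(1+|\rho|)/(1-|\rho|)$. Let $(r_i)$ be any stationary binary process. It may have long memory and need not be ergodic.

The statistician postulates a Markov chain of order $k$, with a uniform initial block and independent uniform priors on the $2^k$ transition probabilities. For every $u\in[0,1]$ and all integers $a,b\ge0$,

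$$\int_0^1w^a(1-w)^b\,dw\ge\frac{u^a(1-u)^b}{a+b+1}.$$

Applying this to each transition probability gives

$$Q(r)\ge2^{-k}(m+1)^{-2^k}\prod_{i>k}P(r_i\mid r_{i-k},\dots,r_{i-1}).$$

Let $I_k$ be the conditional entropy of $r_0$ given its $k$ predecessors, minus the entropy rate. The entropy of $(r_1,\dots,r_m)$ is at least $m$ times the entropy rate, so

$$D\le mI_k+k\log2+2^k\log(m+1).$$

Theorems 4 and 8 yield

$$\limsup_m\ m^{-1}\int(\Delta_{FD}+\Delta_{FN})\,dP\le C\sqrt{\bar\kappa I_k}.$$

Thus the error of the report is bounded by a multiple of the square root of the information that the Markov model ignores.

If the prior gives positive weight to every order $k$, then $h\to0$, because $I_k\downarrow0$. The report is then asymptotically exact. By martingale convergence, rules based on long windows approach the risk per hypothesis of an oracle that knows $P$ and sees the whole sequence. Theorem 8 therefore also gives oracle risk in this example, as Baron (2011) anticipated for universal priors with independent noise.

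## 10. Summary and conclusion

In two-group models, the discrepancy between reported and actual error rates is controlled by the KL divergence per hypothesis. This requires no assumption on the dependence among the hypotheses or on the form of the prior. In the Gaussian model the discrepancy has an exact formula and obeys a sharp square-root bound. A vanishing contamination of the prior makes it negligible at every configuration.

The results have limits. The unconditional bounds concern expectations over the noise, and we do not know whether the condition on $\Gamma$ in Theorem 7 can be dropped when $\kappa h\to0$. The contamination in Theorem 9 is obtained nonconstructively. Non-marginal decision rules and arbitrarily dependent effect sizes are not covered.

# Supplementary Material

## S-1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The first inequality is Jensen's. The law $H$ and the working joint law have the same conditional distribution given $X$. Their KL divergence is therefore $D$.

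Let $0<\lambda\le1/(\nu M)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the hypotheses give

$$E_\vartheta e^{\lambda|\Psi|}\le2\exp\{\nu\lambda^2b(\vartheta)\}.$$

Apply the Donsker–Varadhan inequality to $\lambda|\Psi|-\nu\lambda^2b(\vartheta)$. This gives $E_H|\Psi|\le\bar D/\lambda+\nu\lambda\bar b$. Now take $\lambda=\min\{(\bar D/\nu\bar b)^{1/2},1/(\nu M)\}$. ∎

**Proof of Lemma 2.** Fix $c>h^*$. For some $N$, the set

$$A=\{\lambda:KL(p_m\,\|\,q_{m,\lambda})\le cm\text{ for all }m\ge N\}$$

has positive hyperprior probability. We have $q_m\ge\Pi(A)\int q_{m,\lambda}\,\Pi(d\lambda\mid A)$. Convexity of the divergence gives $D\le cm-\log\Pi(A)$ for $m\ge N$. ∎

## S-2. Proof of Theorem 3

**Step 1: reduction to one coordinate.** Let $\Sigma_i$ be the $i$-th column of $\Sigma$, and put $S_i=X-\Sigma_iX_i$. The pair $(S_i,X_i)$ determines $X$. Given $r$, its two components are independent, and $X_i\sim N(\tau_ir_i,1)$. Write $\sigma(z)=1/(1+e^{-z})$. Bayes' theorem gives

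$$v_i=\sigma(u_i+Y_i),\qquad u_i=\operatorname{logit}Q(r_i=1\mid S_i)\in[-\infty,\infty],\qquad Y_i=\tau_iX_i-\tau_i^2/2 .$$

Define

$$\xi_i^t=(v_i-r_i)\mathbf 1\{u_i+Y_i>t\}-v_i\,g_{\tau_i,t}(X_i).$$

Since $\sum_i\xi_i^t=V_\beta-\hat V_\beta-T_\beta$, it suffices to prove that

$$E_r(\xi_i^t\mid S_i)=0.\tag{S.1}$$

Drop the index $i$ and regard $u$ as fixed. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation under $N(0,1)$ and $N(\tau,1)$. Under $\mathbb E_0$, the variable $Y$ has the $N(-\tau^2/2,\tau^2)$ density, which we call $k$. Also $\mathbb E_1F=\mathbb E_0(e^YF)$.

**Step 2: a contour integral.** The function $k$ is entire. Put $A=e^{\pi^2/(2\tau^2)}$ and

$$K(y)=\frac{k(y-\mathrm i\pi)-k(y+\mathrm i\pi)}{2\pi\mathrm i}=\frac A\pi\,k(y)\cos\frac{\pi y}{\tau^2}.$$

For real $a$, consider $k(w)/(1-e^{a-w})$ on the strip $|\operatorname{Im}w|\le\pi$. Its only pole is at $w=a$, with residue $k(a)$. It has Gaussian decay as $|\operatorname{Re}w|\to\infty$. At $w=y\pm\mathrm i\pi$ it equals $k(y\pm\mathrm i\pi)\sigma(y-a)$. The residue theorem gives

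$$\int K(y)\,\sigma(y-a)\,dy=k(a).\tag{S.2}$$

Direct substitution shows that $\gamma_\tau(z,x)=\sigma(z)K(y+z)/k(y)$. Applying (S.2) with $a=y$, and then with $a=z-u$ for finite $u$, we obtain

$$\int_{\mathbb R}\gamma_\tau(z,x)\,dz=1,\qquad\mathbb E_0\{\sigma(u+Y)\gamma_\tau(z,X)\}=\sigma(z)k(z-u).\tag{S.3}$$

**Step 3: bounds.** If $y\ge0$, use the definition of $g_{\tau,t}$. If $y<0$, use $g_{\tau,t}=1-\int_{-\infty}^t\gamma_\tau\,dz$, which follows from (S.3). In both cases $-zy\le|t||y|$ on the range of integration. Since $\int\{2\pi\cosh(z/2)\}^{-1}dz=1$,

$$|g_{\tau,t}(x)|\le1+Ae^{|t||y|/\tau^2}.$$

Differentiating in $x$ multiplies the bound on the integrand by at most $(|z|+\pi)/\tau$. Under either hypothesis, $|Y|/\tau^2\le1/2+|Z|/\tau$. Hence, for $|t|,|z|\le t_0$,

$$|g_{\tau,t}(X)|+|g'_{\tau,t}(X)|+|\gamma_\tau(z,X)|\le B:=C_0e^{t_0|Z|/\tau},\tag{S.4}$$

where $C_0\ge1$ depends only on $t_0$ and $\tau_0$. Each moment of $B$ is bounded uniformly in $\tau\ge\tau_0$.

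**Step 4: conclusion.** Integrate the second identity in (S.3) over $z>t$. Fubini's theorem applies, because

$$\int|K(y+z)|\,\sigma(u+y)\,dy\le Ae^{u-z}.$$

We obtain, for finite $u$,

$$\mathbb E_0\big[\sigma(u+Y)\big(\mathbf 1\{u+Y>t\}-g_{\tau,t}(X)\big)\big]=0.\tag{S.5}$$

This is (S.1) when $r_i=0$.

Letting $u\to\infty$ in (S.5) gives $\mathbb E_0g_{\tau,t}=1$. Next multiply (S.5) and the second identity in (S.3) by $e^{-u}$, and let $u\to-\infty$. Since $e^{-u}\sigma(u+Y)\uparrow e^Y$, dominated convergence gives

$$\mathbb E_1g_{\tau,t}(X)=0,\qquad\mathbb E_1\gamma_\tau(z,X)=0.\tag{S.6}$$

Because $e^y\{1-\sigma(u+y)\}=e^{-u}\sigma(u+y)$, equation (S.5) also says that

$$\mathbb E_1\big[(v-1)\big(\mathbf 1\{u+Y>t\}-g_{\tau,t}(X)\big)\big]=0 .$$

Together with (S.6), this is (S.1) when $r_i=1$.

Finally, $\xi_i^t=0$ if $u=-\infty$. If $u=\infty$, then $\xi_i^t=1-r_i-g_{\tau,t}(X)$, which has mean zero by the two means just computed. ∎

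## S-3. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** The first inequality follows from Theorem 3. By the definition of $g_{\tau,t}$,

$$\sup_{\beta\in\mathcal B}|T_\beta|\le|T_{1/2}|+\int_{-t_0}^{t_0}\Big|\sum_iv_i\gamma_{\tau_i}(z,X_i)\Big|\,dz .$$

By (S.4) and (S.6), it suffices to bound $E|\sum_iv_ia_i(X_i)|$ for functions $a_i$ with $\mathbb E_1a_i=0$ and $|a_i(X_i)|\le B_i$. Here $B_i$ is the envelope (S.4) for coordinate $i$.

For $M>0$, put $a_i^M=a_i\mathbf 1\{|a_i|\le M\}$ and

$$\psi_i(r,x)=r_i\{a_i^M(x_i)-\mathbb E_1a_i^M\}.$$

These functions are centered given $r$ and bounded by $2M$. Also $b(r)\le C\sum_ir_i$, so $\bar b\le C\bar s$.

Let $\theta(M)=\max_iE[B_i\mathbf 1\{B_i>M\}]$. Both $E|a_i-a_i^M|$ and $|\mathbb E_1a_i^M|$ are at most $\theta(M)$. Lemma 1 with $\nu=\kappa$ gives

$$E\Big|\sum_iv_ia_i(X_i)\Big|\le C\sqrt{\kappa\bar s\bar D}+2\kappa M\bar D+2m\,\theta(M).$$

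For (5.1), use $\bar s\le m$ and $\theta(M)\le C/M$, and take $M=\{m/(\kappa\bar D)\}^{1/2}$.

For (5.2), take $M=C_0e^{2t_0/\sqrt c}$. Then $B_i>M$ implies $|Z_i|>2\sqrt{\log m}$, an event of probability at most $m^{-2}$. The Cauchy–Schwarz inequality gives $\theta(M)\le C/m$. Since $\kappa\bar D\ge1$, the bound follows. ∎

**Proof of Corollary 5.** Part (a) is immediate, and (c) follows from Lemma 2. For (b), let $A$ be the set in question, and suppose $Q(A)>0$. Apply (5.1) with $P=Q(\cdot\mid A)$, for which $D\le-\log Q(A)$. This gives $m\delta\le C[\kappa m\{1-\log Q(A)\}]^{1/2}$, which is the assertion. ∎

## S-4. Proof of Theorem 7

Constants in this proof may also depend on the upper bound for the $\tau_i$. Let $\partial_i$ denote the derivative with respect to $X$ in the direction $\Sigma_i$. This is the derivative in $X_i$ with $S_i$ held fixed. From the form of the likelihood,

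$$\partial_iX_j=\Sigma_{ij},\qquad\partial_iv_j=\tau_ic_{ij}.\tag{S.7}$$

Given $(r,S_i)$, the variable $X_i$ is normal with variance one. If $E(F\mid r,S_i)=0$, the Gaussian Poincaré inequality therefore gives

$$|E(FG)|\le\|F\|_2\,\|\partial_iG\|_2.\tag{S.8}$$

Partition $[-t_0,t_0]$ into intervals $I$ of length $\delta$. Let $\xi_j^I$ be the average of $\xi_j^t$ over $t\in I$. Then

$$\xi_j^I=(v_j-r_j)\varphi_I(v_j)-v_j\bar g_{j,I}(X_j),$$

where $\varphi_I$ is Lipschitz on $[0,1]$ and $\bar g_{j,I}$ is the average of $g_{\tau_j,t}$ over $I$. By (S.4) and (S.7),

$$|\partial_i\xi_j^I|\le C_\delta B_j(|c_{ij}|+|\Sigma_{ij}|).$$

Using (S.1), (S.8), Hölder's inequality and $|c_{ij}|\le1$, we get

$$|E\xi_i^I\xi_j^I|\le C_\delta\{(Ec_{ij}^2)^{1/4}+|\Sigma_{ij}|\}.$$

Now $\sum_{i,j}\Sigma_{ij}^2\le\kappa m=o(m^2)$ and $\sum_{i,j}Ec_{ij}^2=o(m^2)$. Jensen's inequality gives $E(\sum_i\xi_i^I)^2=o(m^2)$ for each $I$.

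It remains to control the variation within an interval. Let $\chi_I:[0,1]\to[0,1]$ be Lipschitz, equal to one when $\operatorname{logit}v\in I$, and zero when $\operatorname{logit}v$ is farther than $\delta$ from $I$. Put $M_I=\sum_i\chi_I(v_i)$. For $t\in I$,

$$\Big|\sum_i(\xi_i^t-\xi_i^I)\Big|\le M_I+\delta\sum_iB_i .$$

The conditional density of $Y_i$ is bounded, so $\bar\chi_i:=E\{\chi_I(v_i)\mid r,S_i\}\le C\delta$. Apply (S.8) with $F=\chi_I(v_i)-\bar\chi_i$ and $G=\chi_I(v_j)$. This gives

$$E\chi_I(v_i)\chi_I(v_j)\le C\delta^2+C_\delta\|c_{ij}\|_2 .$$

Hence $EM_I^2\le Cm^2\delta^2+o(m^2)$, and

$$E\max_IM_I\le\Big(\sum_IEM_I^2\Big)^{1/2}\le Cm\sqrt\delta+o(m).$$

Letting $m\to\infty$ and then $\delta\to0$ proves the first assertion. The second follows from (5.1).

Under the last hypothesis, the posterior satisfies the same lattice inequality as $Q$. The inequality of Fortuin et al. (1971) says that increasing functions are nonnegatively correlated under such a law. Thus $0\le c_{ij}^2\le c_{ij}$. By (S.7) and Gaussian integration by parts,

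$$\tau_0\sum_{i,j}E_rc_{ij}\le\sum_{i,j}E_r\partial_iv_j=E_r\Big(\sum_iZ_i\Big)\Big(\sum_jv_j\Big)\le m\sqrt{\kappa m}.$$

So $\Gamma(r)\le\tau_0^{-1}\sqrt{\kappa/m}$ for every $r$. ∎

## S-5. Proof of Theorem 8

Let $\pi_i=\Pr(Z_i>\tau_i/2)$ and

$$e_i(x)=\frac{\mathbf 1\{x>\tau_i/2\}-\pi_i}{1-2\pi_i}.$$

Then $|e_i|\le C$ and $E_re_i(X_i)=r_i$. Put $T^0=\sum_i\{e_i(X_i)-v_i\}$. Lemma 1 with $\psi_i=e_i(x_i)-r_i$ gives

$$E|T^0|\le C\sqrt{\kappa m\bar D}.\tag{S.9}$$

The term linear in $\bar D$ is absorbed when $\kappa\bar D\le m$. Otherwise (S.9) follows from $|T^0|\le Cm$.

Since $U_\beta-\hat U_\beta=V_\beta-\hat V_\beta+\sum_i(r_i-v_i)$, we have $\Delta_{FN}(r)\le\Delta_{FD}(r)+E_r|T^0|$. This proves the first assertion.

For the second, write

$$L_\beta(d,r)-L_\beta(d',r)=\sum_i(d_i-d_i')(\beta-v_i)+(V_\beta-\hat V_\beta)-\sum_id_i'(v_i-r_i).$$

The first sum is nonpositive, and the middle term is controlled by Theorem 4. For the last sum, define

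$$\bar d_i=\int d_i'(S_i+\Sigma_ix)\,\phi(x-\tau_i)\,dx,\qquad\psi_i=r_id_i'-e_i(X_i)\bar d_i .$$

Independence of $X_i$ and $S_i$ given $r$ shows that $E_r\psi_i=0$ for every $r$. Consequently

$$E\sum_id_i'(v_i-r_i)=E\{E_Q(\Psi\mid X)\}.$$

Each $\psi_i$ is bounded by $C$ and depends on $X$ only through $X_{N_i}$. For arbitrary vectors $a_i$,

$$\operatorname{Var}\Big(\sum_ia_i^\top Z_{N_i}\Big)\le k\kappa\sum_i|a_i|^2\le\frac{k\kappa}{\kappa_0}\sum_i\operatorname{Var}(a_i^\top Z_{N_i}).$$

By (3.1), Lemma 1 applies with $\nu=k\kappa/\kappa_0$. Its linear term is absorbed as before. ∎

## S-6. Proof of Theorem 9

We first show that every prior satisfies

$$\int\Gamma\,dQ\le(2\tau_0)^{-1}\sqrt{\kappa/m}.\tag{S.10}$$

Take $r\sim Q$, and let $G=\sum_j(r_j-v_j)^2\in[0,m]$. Under this law, $E\{r_i(r_j-v_j)\mid X\}=c_{ij}$. Gaussian integration by parts and (S.7) give

$$E(Z_ir_iG)=-2\tau_i\sum_jE\{r_i(r_j-v_j)c_{ij}\}=-2\tau_i\sum_jEc_{ij}^2 .$$

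Sum over $i$ and use $E|\sum_ir_iZ_i|\le\sqrt{\kappa m}$. This proves (S.10).

For a candidate $Q'$, compute all posterior quantities under $\tilde Q=(1-\epsilon)Q+\epsilon Q'$. Put

$$A(r)=E_r\Big(\sup_{\beta\in\mathcal B}|T_\beta|+|T^0|\Big).$$

Since $Q'\le\tilde Q/\epsilon$, we have $KL(q'\,\|\,\tilde q)\le\log(1/\epsilon)$. Apply (5.1) and (S.9) with true law $Q'$, and apply (S.10) to $\tilde Q$. This gives

$$\int A\,dQ'\le b_1:=C\sqrt{\kappa m\log(e/\epsilon)},\qquad\int\Gamma\,dQ'\le b_2:=\frac{\sqrt{\kappa/m}}{2\tau_0\epsilon}.$$

Thus $F(r,Q')=A(r)/b_1+\Gamma(r)/b_2-2$ satisfies $\int F(r,Q')\,dQ'(r)\le0$ for every $Q'$.

The likelihood is positive, so the posterior is continuous in $Q'$ at each $x$. By (S.4) and dominated convergence, $F$ is continuous in $Q'$. Brouwer's theorem gives a fixed point of the map

$$Q'(r)\longmapsto\frac{Q'(r)+F(r,Q')_+}{1+\sum_{r'}F(r',Q')_+}.$$

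Suppose the sum in the denominator were positive at the fixed point. Then $Q'$ would be proportional to $F_+$, giving $\int F\,dQ'>0$, a contradiction. Hence

$$A(r)\le2b_1\quad\text{and}\quad\Gamma(r)\le2b_2\qquad\text{for every }r.$$

Part (a) follows from $\Delta_{FD}+\Delta_{FN}\le2A$.

Under the conditions of (b), $b_2\to0$ and $b_1=o(m)$. Apply Theorem 7 to an arbitrary sequence of point masses $P$. This gives

$$\max_rE_r\sup_{\beta\in\mathcal B}|V_\beta-\hat V_\beta|=o(m),$$

and Markov's inequality proves (b).

For (c), the total variation distance is at most the posterior weight $w=\epsilon q'/\tilde q$ of the contaminating component. We have $\int wq\le\epsilon/(1-\epsilon)$. With $\lambda=\log(1/\epsilon)$, convexity gives

$$\int e^{\lambda w}q\le1+(e^\lambda-1)\int wq\le2 .$$

The Donsker–Varadhan inequality now yields $Ew\le\bar D/\lambda$. ∎

## S-7. Proof of Theorem 10

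Put $\mu_i=Q(r_i=1\mid X_{-i})$, so that

$$v_i=\frac{\mu_i\ell(X_i)}{1-\mu_i+\mu_i\ell(X_i)}.\tag{S.11}$$

For $\mu\in[0,1]$ and bounded measurable $g$, define

$$G_g(\mu)=\int\frac{g\,f_1}{1-\mu+\mu\ell},\qquad\Phi_\beta(\mu)=\int\frac{\mathbf 1\{(1-\beta)\mu\ell>\beta(1-\mu)\}\,f_1}{1-\mu+\mu\ell}.$$

Checking the cases $r_i=0$ and $r_i=1$ gives

$$E_r\{(v_i-r_i)g(X_i)\mid X_{-i}\}=(\mu_i-r_i)G_g(\mu_i),\qquad E_r\{(v_i-r_i)d_i\mid X_{-i}\}=(\mu_i-r_i)\Phi_\beta(\mu_i).$$

We have $f_1/(1-\mu+\mu\ell)\le f_0+f_1$, and the law of $\ell$ has no atoms. By dominated convergence, $G_g$ is continuous and $\Phi_\beta(\mu)$ is jointly continuous.

The functions $G_g$ form a dense subspace of $C[0,1]$. Indeed, suppose a finite signed measure $\Lambda$ annihilates them. By Fubini's theorem, the function

$$w\longmapsto\int\frac{\Lambda(d\mu)}{1+\mu(w-1)}$$

vanishes at $w=\ell(x)$ for almost every $x$, and hence at uncountably many positive points. It is analytic on $\mathbb C\setminus(-\infty,0]$, so it vanishes identically. Its Taylor coefficients at $w=1$ are, up to sign, the moments of $\Lambda$. Thus $\Lambda=0$, and the Hahn–Banach theorem gives density.

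The family $\{\Phi_\beta:\beta\in\mathcal B\}$ is compact in $C[0,1]$. For each $\delta>0$ there are therefore bounded $g_1,\dots,g_J$ such that every $\Phi_\beta$ is uniformly within $\delta$ of some $G_{g_j}$. Put $g_0=1$. Then

$$\Delta_{FD}(r)+\Delta_{FN}(r)\le2\delta m+2\sum_{j=0}^J\Big|E_r\sum_i(v_i-r_i)g_j(X_i)\Big|.\tag{S.12}$$

This inequality uses only (S.11) and the fact that $\mu_i$ is a function of $X_{-i}$.

Since $f_0\ne f_1$, some affine function $e$ of $\mathbf 1\{\ell>1\}$ has $\int ef_0=0$ and $\int ef_1=1$. Take

$$\psi_i=r_ig_j(x_i)-e(x_i)\int g_jf_1 .$$

These functions are bounded and centered given $r$, and

$$E_r\{E_Q(\Psi\mid X)\}=E_r\sum_i(v_i-r_i)g_j(X_i).$$

Lemma 1 with $\nu=1$ bounds the $P$-integral of (S.12) by $m\{2\delta+C_\delta(\sqrt x+x)\}$, where $x=\bar D/m$. Define

$$\omega(x)=\inf_{\delta>0}\{2\delta+C_\delta(\sqrt x+x)\}.\qquad∎$$

## S-8. Proof of Theorem 11

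Extend $H$ by first drawing the true configuration $r^*$ and the data, and then drawing $(r,\eta)$ from the posterior. Put $a=m^{-1}\sum_ir_i$ and $a^*=m^{-1}\sum_ir_i^*$.

**Step 1: linear statistics.** For bounded $g$, Lemma 1 with $\vartheta=(r,\eta)$ shows that

$$\frac1m\sum_ir_ig(X_i)-a\int gf_\eta\qquad\text{and}\qquad\frac1m\sum_i(1-r_i)g(X_i)-(1-a)\int gf_0$$

tend to zero in $L^1(H)$. By conditional independence, the same holds with $(r^*,a^*,\eta^*)$ in place of $(r,a,\eta)$.

By Scheffé's lemma, $\int gf_\eta$ is continuous in $\eta$. Let $g$ range over indicators of half-lines with rational endpoints. Every weak limit of the law of $(a,\eta,a^*)$ is then concentrated on the set where the two mixtures in (B2) coincide. By (B2) and compactness,

$$E_H\{a\operatorname{dist}(\eta,\eta^*)\}\to0,\qquad E_H\Big|a\int gf_\eta-a^*\int gf_*\Big|\to0 .$$

Conditioning on $r^*$ now gives, for each bounded $g$,

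$$\int\Big|E_r\sum_i(v_i-r_i)g(X_i)\Big|\,dP(r)=o(m).\tag{S.13}$$

**Step 2: reduction to a known alternative.** Define $\tilde v_i$ by (S.11), with $\ell=f_*/f_0$ and $\mu_i=Q(r_i=1\mid X_{-i})$. Reweighting the posterior gives

$$\tilde v_i=\frac{v_i+\zeta_i}{1+\zeta_i},\qquad\zeta_i=E_Q\Big[r_i\Big(\frac{f_*(X_i)}{f_\eta(X_i)}-1\Big)\,\Big|\,X\Big].$$

Let $w_\delta(x)$ be the supremum of $|f_*(x)/f_\eta(x)-1|$ over $\operatorname{dist}(\eta,\eta^*)\le\delta$. By (B1), $w_\infty$ is finite and $w_\delta\downarrow0$ pointwise as $\delta\downarrow0$. Also,

$$|\zeta_i|\le w_\delta(X_i)+w_\infty(X_i)\,Q\{r_i=1,\ \operatorname{dist}(\eta,\eta^*)>\delta\mid X\}.$$

Choose $i$ uniformly at random. The density of $X_i$ is at most $f_0+f_*$, and the last posterior probability tends to zero in mean by Step 1. Hence $\zeta_i\to0$ in probability, and $\sum_iE|v_i-\tilde v_i|=o(m)$.

Thus (S.13) also holds for $\tilde v$. By (S.12), the theorem holds with $\tilde v$ in place of $v$.

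**Step 3: return to $v$.** For $\delta>0$, the decisions based on $v_i$ and $\tilde v_i$ differ with probability at most

$$E_r|v_i-\tilde v_i|/\delta+\Pr\nolimits_r(|\tilde v_i-\beta|\le\delta).$$

For small $\delta$, given $X_{-i}$, the last event confines $\log\ell(X_i)$ to an interval of length $O(\delta)$, uniformly over $\beta\in\mathcal B$. Its probability tends to zero uniformly as $\delta\to0$, because the law of $\log\ell$ has no atoms. Let $m\to\infty$ and then $\delta\to0$. ∎

## S-9. Proof of Theorem 12

Take $m$ large, and put

$$l_0=\lceil2^{m/2-m^{2/3}}\rceil,\qquad s=\log m,\qquad\epsilon=e^{-m^{9/10}}.$$

Draw independent uniform configurations $c_l$ for $l\ge l_0$. Let $w_l\propto l^{-s}$ be probability weights on these indices, so that $w_l\ge(l_0/l)^s/(2l_0)$. Define

$$Q=(1-\epsilon)\sum_{l\ge l_0}w_l\delta_{c_l}+\epsilon P .$$

For every realization of the list, $D\le m^{9/10}$.

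Let $N$ be the number of observed coordinates. We may restrict to $|N-m/2|\le m^{2/3}$, an event whose probability tends to one. On this event, $l_0\le2^N\le4^{m^{2/3}}l_0$.

The posterior is the prior restricted to the configurations that agree with the observed coordinates. Given $X$, each $c_l$ agrees independently with probability $2^{-N}$. Let $L$ be the first agreeing index. Then $E(L\mid X)\le2^{N+1}$.

Given $(X,L)$, the total weight of the later agreeing indices, divided by $w_L$, has mean

$$2^{-N}\sum_{l>L}(L/l)^s\le\frac{2^{-N}L}{s-1}.$$

This ratio therefore tends to zero in probability. Moreover, $L\le m2^N$ with probability tending to one. On that event the relative weight of the component $P$ is

$$\frac{\epsilon\,2^{-N}}{(1-\epsilon)w_L}\le\frac{2\epsilon}{1-\epsilon}\big(m4^{m^{2/3}}\big)^s\to0 .$$

Thus the posterior mass at $c_L$ tends to one. It follows that $d=c_L$ with probability tending to one, and that $FDR_X\to0$.

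Given $(r,X)$, the unobserved coordinates of $c_L$ are independent fair bits. Hence $m^{-1}\sum_ic_{L,i}\to1/2$ and $m^{-1}\sum_ic_{L,i}(1-r_i)\to1/8$, so $FDP\to1/4$.

These limits hold in probability jointly with the random list, and the limits concerning $c_L$ do not involve $\beta$. Averaging over the list gives a deterministic choice for each $m$ along which they still hold. ∎
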